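# From certainty equivalence to exact optimality in decentralized POMDPs with accurate sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a team of agents who control a common Markov process without sharing observations or actions. Such problems are nonconvex and, in general, intractable. We show that they can be solved to global optimality when the agents' estimation error $\eta$ is below a threshold that depends neither on the horizon $T$ nor on the sizes of the state and observation spaces. We assume mixing dynamics, a nondegenerate optimum in the fully observed problem and, for three or more agents, a diagonal dominance condition. The optimal decentralized policy is then unique and forgets old observations exponentially fast. A gradient iteration started from the certainty equivalent policy converges to it geometrically. If the dynamics are also smooth in the state, policies that use only the last $m$ observations come within $T(C\eta)^{2m}$ of the optimal cost, and this exponent is sharp. For finite state and observation spaces we obtain a quasi-polynomial planning algorithm.

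## I. Introduction

Robot teams, sensor networks and other distributed systems are run by several agents, each with its own noisy view of the state. When the agents do not share their data, an action both steers the state and signals to the other agents. Signaling destroys convexity [2], [3], and finite decentralized partially observable Markov decision processes (POMDPs) are NEXP-complete even with two agents [4].

Guarantees of global optimality therefore usually restrict who knows what. Examples are static convex teams [5], partially nested teams [6], and teams with partial history sharing [7]. The quasi-polynomial planning algorithms of [8], [9] also rely on information sharing. Without sharing, recent results give Nash equilibria for decoupled dynamics [10] or convergent policy iteration within a fixed agent-state class [11]. For a single agent, filter stability makes finite windows nearly optimal [12], [13]. That argument does not carry over to teams, because each agent's filter depends on the other agents' policies, which may have arbitrarily long memory.

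Bozkurt, Mahajan, Nayyar and Ouyang [1] consider another kind of structure, namely an accurate state estimate. For a single agent, they bound the sub-optimality of the certainty equivalent policy, which applies the optimal state-feedback law to the estimate. For Lipschitz models their bound is linear in the estimation error. It concerns one fixed policy, so a given sensor leaves a fixed gap.

We ask whether accurate estimates make the *optimal* policy accessible, even for a team. Our contributions are as follows.

- Below a horizon-independent threshold on the estimation error, the optimal decentralized policy exists, is unique, and has exponentially fading memory. An explicit iteration started at certainty equivalence finds it (Theorem 1).
- For smooth dynamics, each additional remembered observation improves the sub-optimality bound by a factor of order $\eta^2$ (Theorem 2).
- Planning to any accuracy takes quasi-polynomial time, with no information sharing (Corollary 1).
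- Examples show that the rate is sharp, and that accuracy, mixing, curvature and diagonal dominance cannot simply be dropped.

All comparisons are with the best of *all* decentralized policies, including those that signal over long periods. We know of no earlier result of this kind that is uniform in the horizon for coupled nonlinear dynamics without sharing.

The proofs use Dobrushin's comparison theorem [14], a random-bond representation and swapping argument in the style of [15], [16], Marton's entropy method [17], and the performance difference identity [18]. Correlation decay was applied to static decision networks in [19]. Contraction conditions that limit the effect of higher-order beliefs appear in [20].

Section II states the model and the results. Section III gives examples, Section IV contains the proofs, and Section V concludes.

*Notation.* Uppercase letters denote random variables, and $x_{1:t}=(x_1,\dots,x_t)$. We write $|\cdot|$ for the Euclidean and operator norms, and $k_+=\max(k,0)$. Total variation (TV) distance is the supremum over events.

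## II. System model and the main results

There are $N$ agents and a horizon $T$. The state space $\mathcal S$ and observation spaces $\mathcal Y^i$ are Polish. Each action set $\mathcal A^i$ is a compact convex subset of a Euclidean space, and $\mathcal A=\prod_i\mathcal A^i$. The spaces may vary with time.

Let $X_t=(S_t,Y^1_t,\dots,Y^N_t)\in\mathcal X$. For given probability measures $\nu_t$ on $\mathcal X$, we have $X_1\sim\nu_1$ and
$$\mathbb P(X_{t+1}\in dx'\mid x_{1:t},a_{1:t})=p_t(x'\mid s_t,a_t)\,\nu_{t+1}(dx').$$
The cost $c_t(s,a)$ is bounded, measurable, and continuous in $a$. A policy $\mu$ chooses $A^i_t=\mu^i_t(Y^i_{1:t})$. Define
$$J(\mu)=\mathbb E^\mu\sum_{t=1}^Tc_t(S_t,A_t),\qquad J^*=\inf_\mu J(\mu).$$
An agent's own past actions are functions of its past observations, so they need not be listed. Randomization does not lower $J^*$. We also regard $\mu_t=(\mu^i_t)_i$ as a function of $x_{1:t}$.

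### A. Certainty equivalent policies

Let $\mathcal M$ be the MDP in which one controller sees $S_t$ and chooses all the actions. Let $V_t$, $Q_t$ and $\pi_t$ be its value function, action-value function and optimal policy, and put $D_t=Q_t-V_t$.

Given measurable estimators $\mathcal E^i_t:\mathcal Y^i\to\mathcal S$, the certainty equivalent policy is
$$\mu^{\mathcal E,i}_t(y^i_{1:t})=\pi^i_t(\mathcal E^i_t(y^i_t)).$$
Let $d\le1$ be a measurable pseudometric on $\mathcal S$, and let $\nu^i_t(\cdot\mid y)$ be a version of $\nu_t$ conditioned on $Y^i_t=y$. The estimation error is any $\eta>0$ such that
$$\sup_{t,i,y}\int e_t(x)\,\nu^i_t(dx\mid y)\le\eta,\qquad\text{where } e_t(x)=\max_jd\big(s,\mathcal E^j_t(y^j)\big).\tag{1}$$

Fix a constant $K\ge2$.

**Assumption 1 (Mixing).** We have $1/K\le p_t\le K$. Moreover, $p_t$ is $C^2$ in $a$, with $|\nabla_ap_t|,|\nabla_a^2p_t|\le K$.

**Assumption 2 (Nondegenerate MDP).** For all $t,s,a$:

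1. $\operatorname{diam}\mathcal A\le K$, and $\mathcal A$ contains the ball of radius $1/K$ around $\pi_t(s)$.
2. $D_t(s,a)\ge|a-\pi_t(s)|^2/K$.
3. $\nabla_a^2D_t$ exists, is bounded by $K$, and is $K$-Lipschitz in $a$.
4. $\pi_t(s)$ and $H_t(s):=\nabla_a^2D_t(s,\pi_t(s))$ are $K$-Lipschitz with respect to $d$.

Split $H_t$ into blocks by agent, and set $M^{ij}_t=(H^{ii}_t)^{-1/2}H^{ij}_t(H^{jj}_t)^{-1/2}$.

**Assumption 3 (Diagonal dominance).** For all $t,s,i$, we have $\sum_{j\ne i}|M^{ij}_t(s)|\le\lambda:=1-K^{-2}$.

**Remark 1.** Assumption 3 is automatic for $N\le2$. Indeed, Assumption 2 gives $(2/K)I\preceq H_t\preceq KI$, so $M_t\succeq2K^{-2}I$. For two agents, the least eigenvalue of $M_t$ is $1-|M_t^{12}|$. Neither $c_t$ nor $Q_t$ is assumed convex.

**Remark 2.** Under Assumption 1, the law of $X_t$ given $Y^i_{1:t}$ has density between $K^{-2}$ and $K^2$ relative to $\nu^i_t(\cdot\mid Y^i_t)$. So for $N=1$, the supremum in (1) equals the worst-case conditional error of [1] up to a factor $K^2$. Since $d$ is only a pseudometric, it is enough to estimate an abstract state that determines $\pi_t$ and $H_t$.

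### B. Refining the certainty equivalent policy

For a policy $u$ and probability measures $\alpha_1,\dots,\alpha_t$ on $\mathcal X$, define the probability measure
$$\Gamma(dx_{1:t})\propto\prod_{r<t}p_r\big(x_{r+1}\mid s_r,u_r(x_{1:r})\big)\prod_{r\le t}\alpha_r(dx_r).\tag{2}$$
The law of $X_{1:t}$ given $Y^i_{1:t}$, or an initial segment of $X$, or both, has this form. Each $\alpha_r$ is then $\nu^i_r(\cdot\mid y^i_r)$, a point mass, or $\nu_r$. We always use these everywhere-defined versions. All policies induce equivalent laws, so null sets do not depend on the policy.

Let $Q^u_t(x_{1:t},a)$ be the expected cost from time $t$ on, when action $a$ is used at time $t$ and $u$ is used afterwards. Put
$$g_t=\nabla_aQ^u_t(x_{1:t},u_t),\qquad G^i_t=\mathbb E^u[g^i_t\mid Y^i_{1:t}].$$
The operator $\mathcal T$ lets every agent take a gradient step, scaled by its own estimate of the Hessian:
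$$(\mathcal Tu)^i_t=u^i_t-H^{ii}_t\big(\mathcal E^i_t(y^i_t)\big)^{-1}G^i_t.$$
For $m\ge1$, let $\Pi_mu$ be the policy obtained by replacing all but the last $m$ observations with a fixed reference sequence. Let $\Pi_\infty$ be the identity. Define
$$\mu^{m,0}=\mu^{\mathcal E},\qquad\mu^{m,n+1}=\Pi_m\mathcal T\mu^{m,n}.$$

**Theorem 1.** Let $\theta=1-1/(8K^6)$. There are $\eta_0>0$, $C<\infty$ and $\gamma\in(0,1)$, depending only on $K$ and $N$, such that the following hold under Assumptions 1–3 whenever $\eta\le\eta_0$.

(a) An optimal policy $\mu^*$ exists, and every policy $\mu$ satisfies
$$J(\mu)-J^*\ge\frac1{4K}\sum_t\mathbb E^\mu|\mu_t-\mu^*_t|^2.$$
In particular, $\mu^*$ is unique up to null sets.

(b) We have $|\mu^*_t-\mu^{\mathcal E}_t|\le C\eta$. Outside a null set, two histories of an agent with the same last $k\ge1$ observations give optimal actions that differ by at most $C\eta\theta^{k-1}$.

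(c) For all $1\le m\le\infty$ and $n\ge0$, the policy $\mu^{m,n}$ is feasible and
$$J(\mu^{m,n})-J^*\le CT\eta^2\big(\gamma^n+\theta^{2(m-1)}\big).$$

Memory fades much faster when the dynamics are smooth in the state.

**Assumption 4 (Smoothness).** The density $p_t(x'\mid s,a)$ depends on $x'$ only through $s'$. Both $p_t$ and $\nabla_ap_t$ are $K$-Lipschitz in $s$ and in $s'$ with respect to $d$.

**Theorem 2.** Under Assumptions 1–4, Theorem 1 holds with $\theta=C'\eta$, where $C'$ depends only on $K$ and $N$. In particular, for every finite $m$ and all large $n$,
$$J(\mu^{m,n})-J^*\le T(C\eta)^{2m}.$$

**Corollary 1.** In the setting of Theorem 1, suppose that $\mathcal X$ is finite and that $\pi_t,H_t$ are given. For $0<\varepsilon<1/2$, a policy with $J(\mu)\le J^*+\varepsilon T$, and its cost, can be computed in
$$T\,|\mathcal X|^{O(\log(1/\varepsilon))}$$
operations. Under Assumption 4, this improves to
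$$T\log(1/\varepsilon)\,|\mathcal X|^{O(1+\log(1/\varepsilon)/\log(1/\eta))}.$$
An operation is an arithmetic operation on scalars or action-sized arrays, or an evaluation of $c_t$, $p_t$ or their gradients. The implied constants depend only on $K$ and $N$.

**Remark 3.** For fixed $\mathcal X$, the running time is linear in $T$ and polynomial in $1/\varepsilon$. Under Assumption 4, it is polynomial in $|\mathcal X|$ for accuracy $\varepsilon=\eta^k$ with any fixed $k$.

## III. Illustrative examples

### A. Additive sensor noise

*1) System model.* Let $\mathcal S$ be a torus, let $S_1$ be uniform, and let $Y^i_t=S_t+W^i_t$. The noise vectors $(W^1_t,\dots,W^N_t)$ are i.i.d. over time and independent of the plant noise, with an arbitrary joint law. The transition density and cost are
$$p^0(s'\mid s)+a\cdot p^1(s'\mid s),\qquad c^0(s)+\tfrac12(a-b(s))^\top R\,(a-b(s)).$$
All the data are Lipschitz, the density is bounded away from zero, and $R\succ0$. Either $N=2$ or $R$ is block diagonal.

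*2) Certainty equivalent policy.* Take $\mathcal E^i_t(y)=y$. We have $H_t=R$ and
$$\pi_t(s)=b(s)-R^{-1}\int p^1(s'\mid s)V_{t+1}(s')\,ds',$$
provided this point stays uniformly inside $\mathcal A$, which we assume. Mixing bounds the oscillation of $V_t$ uniformly in $T$. So the proviso holds for all $T$ if, for instance, $b$ stays inside $\mathcal A$ and $|p^1|$ is below a fixed constant.

*3) Sub-optimality bound.* Assumptions 1–4 hold with $K$ independent of $T$ and of the noise. Under a uniform prior the noise is independent of $Y^i_t$, so we may take $\eta=\mathbb E\max_jd(W^j_t,0)$. Theorem 2 therefore covers small bounded noise, small wrapped Gaussian noise, and rare large errors. Each agent's action affects what the others observe next, so signaling is possible.

### B. The exponent $2m$ is sharp

*1) System model.* Let $N=1$. The state is an uncontrolled stationary chain on $\{\pm1\}$ that flips with probability $1/4$. The sensor reports the wrong sign with probability $\eta$. Take $\mathcal A=[-2,2]$, $c(s,a)=(a-s)^2$, $\mathcal E_t(y)=y$ and the discrete metric. Assumptions 1–4 hold with $K=4$.

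*2) Lower bound.* The optimal action is the posterior mean $\tanh L_t$, where $L_0=0$ and
$$L_t=\beta Y_t+h(L_{t-1}),\qquad \beta=\tfrac12\log\tfrac{1-\eta}{\eta},\qquad h(l)=\operatorname{artanh}(\tfrac12\tanh l).$$
We have $|L_t|\le\beta+1$. On this range, $h'$ and $\tanh'$ are at least $e^{-2}\eta/2$.

For small $\eta$, flipping $Y_{t-m}$ changes $L_{t-m+1}$ by at least a constant. It therefore changes $\tanh L_t$ by at least $(c\eta)^m$, for an absolute $c>0$. Given all the other observations, each value of $Y_{t-m}$ has probability at least $1/10$. Hence every policy that uses only the last $m$ observations loses at least $(T-m)(c'\eta)^{2m}$.

### C. Three agents without diagonal dominance

*1) System model.* This example uses a chain of types like that in Rubinstein's electronic mail game [21]. Let $T=1$, $N=3$, $\mathcal A^i=[-1,1]$, and
$$c(s,a)=\tfrac12(a-\pi(s))^\top H(a-\pi(s)),\qquad H=\tfrac14I+\tfrac34\mathbf 1\mathbf 1^\top.$$
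State $0$ has weight $1$. In it, every agent observes $0$ and $\pi=\zeta\mathbf 1$, with $\zeta>0$ small. For $1\le l\le n$, state $(l,i)$ has weight $\epsilon^l$. In it, agent $i$ observes $l$, the others observe $l-1$, and $\pi=0$.

*2) Failure of Theorem 1(b).* Take $d(s,s')=|\pi(s)-\pi(s')|$, and always estimate a state with $\pi=0$. Then $\mu^{\mathcal E}=0$, we may take $\eta=\sqrt3\zeta$, and Assumptions 1–2 hold with $K=8$.

By strict convexity and symmetry, all agents use the same optimal action $a_l$ on observing $l$. Suppose that $|a_l|\le C\eta<1$ for all $l$. As $\epsilon\to0$, the first-order conditions give $a_0\to\zeta$ and $a_l+\frac32a_{l-1}\to0$. Thus $|a_n|\to(3/2)^n\zeta$, a contradiction for large $n$.

### D. Hardness without accuracy, curvature or mixing

*1) System model.* Let $N=2$ and $\mathcal A^i=[-1,1]$. Given a graph, draw a uniformly random oriented edge $(v,v')$. The first state is $(v,v,+1)$ or $(v,v',-1)$ with equal probability. Agent $i$ sees its $i$th entry. Call the third entry $\sigma$. The first cost is $\kappa|a|^2$.

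For $t\ge2$, the state is $(b,\xi_t)$ and nothing is observed. The bit $b\in\{0,1\}$ equals $1$ with probability $\frac12-\frac14\sigma A^1_1A^2_1$ and then stays fixed. The $\xi_t$ are independent uniform signs. The cost is $(a^1-\zeta b\xi_t)^2+(a^2)^2$, where $\zeta\le1/2$. With $d$ as in Example C and the estimate $b=0$, we may take $\eta=\zeta$.

*2) Hardness.* Action $0$ is optimal for $t\ge2$. If the first-stage rules are $f^1,f^2$, then
$$\mathbb E[\sigma A^1_1A^2_1]=\tfrac14\mathbb E\big[(f^1(v)-f^1(v'))(f^2(v)-f^2(v'))\big].$$
By Cauchy–Schwarz, the maximum of this expression is the largest fraction $\mathrm{mc}\ge1/2$ of edges in a cut. Hence
$$0\le J^*-(T-1)\zeta^2\big(\tfrac12-\tfrac14\mathrm{mc}\big)\le2\kappa.$$
Suppose $\kappa\le(T-1)\zeta^2/2000$. An estimate of $J^*$ within $T\zeta^2/2000$ then determines $\mathrm{mc}$ within $0.008$. This is NP-hard, since approximating MAX-CUT within any factor below $17/16$ is NP-hard [22]. There are three cases of interest.

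- If $T=2$, $\zeta=1/2$ and $\kappa=1/8000$, Assumptions 1–3 hold with an absolute $K$, but $\eta$ is not small.
- If $T=2$ and $\kappa=0$, the error $\eta$ is arbitrarily small, but the first stage has no curvature.
- If $\kappa=1$ and $T=1+\lceil2000/\zeta^2\rceil$, the error $\eta$ is arbitrarily small, and only the lower bound on $p_t$ fails among Assumptions 1–3.

## IV. Proofs of the main results

We first find a class of policies with fading memory that the iteration preserves. We then show that, at each policy in this class, $J$ satisfies a strong convexity inequality against *every* competing policy.

### A. Preliminaries

The constants $C<\infty$ and $c>0$ depend only on $K,N$ and may change from line to line. Put
$$\theta_0=1-\frac1{8K^6},\qquad z_0=1/\theta_0,\qquad\Lambda=1+\frac1{2K^2}.$$
Note that $\lambda\Lambda<1$. Write a policy as
$$u^i_t=\mu^{\mathcal E,i}_t+B^i_tw^i_t,\qquad B^i_t=H^{ii}_t\big(\mathcal E^i_t(y^i_t)\big)^{-1/2}.$$
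The block diagonal matrix $B_t$ and its inverse are bounded by $C$.

For a function $f$ on $\mathcal X^t$ and $k\ge0$, let $\operatorname{var}_kf$ be the supremum of $|f(x)-f(x')|$ over pairs with the same last $k$ coordinates. It is $0$ for $k\ge t$. For a family $(f^i_t)$, take the maximum over $t$ and $i$. Given $z\ge z_0$, define
$$\operatorname{mem}(f)=\sum_{k\ge1}z^{k-1}\operatorname{var}_kf.$$

Let $\mathcal U$ be the set of policies with $|w^i_t|\le\rho_0$ and $\operatorname{mem}(w)\le\rho$. The parameters satisfy
$$\eta\le\rho_0\le\rho,\qquad\rho^2\le\eta,\qquad\rho z\le c_*.\tag{3}$$
Here $c_*\le1$ depends only on $K,N$. We take it small enough for Lemmas 1–3 and for every such $w$ to give feasible actions. Until the parameters are chosen in Lemma 4, no constant depends on $\rho_0$, $\rho$ or $z$.

Fix $u\in\mathcal U$. For $k\ge1$, put $v_k=\operatorname{var}_kw$ and $\bar v_k=\sum_{j\ge k}v_j$. Then $\sum_kz^{k-1}\bar v_k\le C\rho$. Assumption 2 and (3) give
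$$|u_t-\pi_t(s_t)|+|\nabla_aD_t(s_t,u_t)|\le C(e_t+\rho),\qquad D_t(s_t,u_t)\le C(e_t+\eta).\tag{4}$$
Assumption 1 gives, for every policy $\mu$,
$$\mathbb E^\mu[e_t\mid X_{1:t-1},Y^i_t]\le K^2\eta.\tag{5}$$
Finally, write $\varphi_r=\log p_r(x_{r+1}\mid s_r,u_r(x_{1:r}))$.

### B. Beliefs forget the past

**Lemma 1.** There is an integer random variable $L^*\ge0$, whose law depends only on $u$, with $\mathbb Ez_0^{L^*}\le\Lambda$ and the following property. Let $\Gamma,\Gamma'$ be given by (2) for sequences $\alpha,\alpha'$.

(i) If $\alpha_j=\alpha'_j$ for $j>r$, they have a coupling that agrees at all sites $j>r+L$.

(ii) If $\alpha_j=\alpha'_j$ for $j<r$, they have a coupling that agrees at all sites $j<r-L$.

In both cases $L$ is stochastically dominated by $L^*$.

*Proof.* Let $\varphi_r^{(k)}$ be $\varphi_r$ with $x_{1:r-k}$ replaced by a fixed reference sequence. Then
$$\varphi_r=\varphi_r^{(1)}+\sum_{k=2}^r\big(\varphi_r^{(k)}-\varphi_r^{(k-1)}\big).$$
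The $k$th term depends only on the sites in $I=[r-k+1,r+1]$, an interval with $k$ edges. Call this term $\psi_I$. We have $|\psi_I|\le b_k$, where $b_1=\log K$ and $b_k=Cv_{k-1}$ for $k\ge2$.

Draw $(X,X')\sim\Gamma\otimes\Gamma'$ and put
$$\chi_I=\exp\big(\psi_I(X)+\psi_I(X')+2b_k\big)-1\ge0.$$
Given $(X,X')$, declare each $I$ open independently with probability $\chi_I/(1+\chi_I)$. This probability is at most $q_k:=1-e^{-4b_k}$. The joint law of $X$, $X'$ and the open intervals is proportional to
$$\prod_{I\text{ open}}\chi_I(x,x')\prod_j\alpha_j(dx_j)\alpha'_j(dx'_j).$$

For (i), let $L$ count the consecutive edges covered by open intervals, starting with $(r,r+1)$ and moving right. No open interval contains both $r+L$ and $r+L+1$, and each $\chi_I$ is symmetric. So exchanging $x_j$ and $x'_j$ for all $j>r+L$ preserves the joint law. Therefore $(X'_{1:r+L},X_{r+L+1:t})$ has law $\Gamma'$, and together with $X$ it is the required coupling. For (ii), move left instead.

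It remains to bound $L$. Open the intervals in $[1,T]$ independently with probabilities $q_k$. Let $P_l$ be the largest probability that a given block of $l$ consecutive edges is covered. Set $P_l=1$ for $l\le0$ and $P_l=0$ for $l\ge T$. Define $L^*$ by $\mathbb P(L^*\ge l)=P_l$. It dominates $L$.

A union bound over the interval covering the rightmost edge of a block gives
$$P_l\le q_1P_{l-1}+\sum_{k\ge2}q_k\sum_{j=1}^kP_{l-j}.$$
Let $\Sigma=\sum_{l\ge1}z_0^lP_l$, which is finite. Since $\sum_{k\ge2}z_0^kq_k\le C\rho$, we obtain
$$\Sigma\le(q_1z_0+C\rho)(1+\Sigma).$$
Now $q_1z_0=(1-K^{-4})z_0\le1-1/(2K^4)$. So $\Sigma\le4K^4$ when $c_*$ is small, and $\mathbb Ez_0^{L^*}=1+(1-\theta_0)\Sigma\le\Lambda$. ∎

We will also use Dobrushin's comparison theorem [14, Theorem 8.20], in the following form. Let $\Gamma,\Gamma'$ be laws on a finite product of Polish spaces, with single-site conditional kernels $\Gamma_j,\Gamma'_j$. Let $\mathsf C_{jl}$ bound the TV change in $\Gamma_j(\cdot\mid x)$ when only site $l$ of $x$ changes. Let $\mathsf b_j$ bound the TV distance between $\Gamma_j(\cdot\mid x)$ and $\Gamma'_j(\cdot\mid x)$. If all row sums of $\mathsf C$ are below $1$, then
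$$|\Gamma f-\Gamma'f|\le\sum_{j,l}\operatorname{osc}_j(f)\Big(\sum_{n\ge0}\mathsf C^n\Big)_{jl}\mathsf b_l.\tag{6}$$
Here $\operatorname{osc}_j$ is the oscillation in site $j$. Projecting on unit vectors extends this to vector-valued $f$.

**Lemma 2.** Suppose that $z=z_0$ or that Assumption 4 holds. For a bounded family $f$, let $\hat f^i_t=\mathbb E^u[f^i_t\mid Y^i_{1:t}]$. Then
$$\operatorname{mem}(\hat f)\le\Lambda\operatorname{mem}(f)+C\sup|f|.$$

*Proof.* It suffices to find $\omega_n\ge0$ with $\sum_{n\ge0}\omega_nz^n\le\Lambda$ and
$$\operatorname{var}_k\hat f\le\sum_{n\ge0}\omega_n\operatorname{var}_{(k-n)_+}f.\tag{7}$$
Multiplying by $z^{k-1}$ and summing then gives the bound $\Lambda\big(\operatorname{mem}(f)+\operatorname{var}_0f/(z-1)\big)$. For $z=z_0$, Lemma 1(i) gives (7) with $\omega_n=\mathbb P(L^*=n)$.

Now suppose Assumption 4 holds. Take two histories of agent $i$ that agree after time $r=t-k$. Conditioning on $X_{1:r}$, it suffices to compare two measures (2) that have point masses up to time $r$ and have $\alpha_j=\nu^i_j(\cdot\mid y^i_j)$ for $j>r$. Merge the first $r$ sites into one site, labeled $r$.

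At a site $j>r$, both measures have the same conditional kernel. It is proportional to $e^{U(x_j)}\alpha_j(dx_j)$, where $U=\sum_{l\ge j-1}\varphi_l$ has oscillation at most $C$ in $x_j$. For two such potentials $U,U'$, differentiating the density along the segment between them bounds the TV distance by
$$C\inf_{h\in\mathbb R}\int|U-U'-h|\,d\alpha_j.$$
Let $\hat s=\mathcal E^i_j(y^i_j)$. Then $d(s_j,\hat s)\le e_j$ holds $\alpha_j$-almost everywhere, and $\int e_j\,d\alpha_j\le\eta$.

*Changing any of the sites up to $j-n$, where $n\ge1$.* The terms $\varphi_l$ with $l\ge j$ change by at most $C\bar v_n$ in total. If $n=1$, each version of $\varphi_{j-1}$ is within $Ce_j$ of its value at $s_j=\hat s$. If $n\ge2$, only the action in $\varphi_{j-1}$ changes, by at most $Cv_{n-1}$. Since $\nabla_a\log p$ is Lipschitz in $s'$, the resulting change is within $Ce_jv_{n-1}$ of a constant. With the convention $v_0=1$, the influence on site $j$ is therefore at most
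$$\kappa_n=C(\eta v_{n-1}+\bar v_n).$$

*Changing site $j+n$, where $n\ge1$.* Only the terms with $l\ge j+n-1$ change. For $l>j$, each version of $\varphi_l$ oscillates in $x_j$ by at most $Cv_{l-j}$. By (4), each version of $\varphi_j$ is within $C(e_j+\rho)$ of $\log p_j(s_{j+1}\mid\hat s,\pi_j(\hat s))$. So the influence is at most
$$\kappa_{-n}=C\big(\rho\mathbf 1_{n=1}+\bar v_{\max(n-1,1)}\big).$$

Set $\kappa_0=0$. By (3), $\sum_{n\in\mathbb Z}z^{n_+}\kappa_n\le C\rho z\le Cc_*$. Apply (6) with $\mathsf C_{jl}\le\kappa_{j-l}$ and $\mathsf b_l=\mathbf 1_{l=r}$. Since $\operatorname{osc}_{r+n}(f)\le\operatorname{var}_{k-n}f$, we get (7) with $\omega=\sum_{l\ge0}\kappa^{*l}$, where $*$ denotes convolution. The weight $z^{n_+}$ is submultiplicative, so
$$\sum_{n\ge0}\omega_nz^n\le(1-Cc_*)^{-1}\le\Lambda$$
when $c_*$ is small. ∎

### C. The iteration preserves fading memory

The next lemma bounds the effect of an action on the losses caused by later estimation errors.

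**Lemma 3.** We have $Q^u_t(x_{1:t},a)=V_t(s_t)+D_t(s_t,a)+\Psi_t(x_{1:t},a)$, where $|\nabla_a\Psi_t|,|\nabla^2_a\Psi_t|\le C\eta$. Moreover, $Z_t:=\nabla_a\Psi_t(x_{1:t},u_t)$ satisfies $\operatorname{mem}(Z)\le C\eta$.

*Proof.* Put
$$\ell_t=D_t(s_t,u_t),\qquad\bar\ell_t=\mathbb E^u[\ell_{t+1}\mid x_{1:t}],\qquad R_t=\sum_{\tau=t}^{T-1}\mathbb E^u[\bar\ell_\tau\mid x_{1:t}].$$
Telescoping the Bellman equation of $\mathcal M$ gives the decomposition, with $\Psi_T=0$ and
$$\Psi_t(x_{1:t},a)=\int(\ell_{t+1}+R_{t+1})(x_{1:t},x')\,p_t(x'\mid s_t,a)\,\nu_{t+1}(dx').\tag{8}$$
If two histories have the same last $k\ge1$ coordinates, then $\ell_t$ differs by at most $C(e_t+\rho)v_k$. Together with (1) and (4), this gives
$$\operatorname{var}_0\bar\ell\le C\eta,\qquad\operatorname{var}_k\bar\ell\le C\rho v_k\quad(k\ge1),\qquad\sum_{k\ge0}\operatorname{var}_k\bar\ell\le C\eta.$$

Run the system under $u$ from two histories of length $t$ with the same last $k\ge0$ coordinates. Couple each transition maximally. Mark time $t-k$, and mark every time after $t$ at which the two copies differ.

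If the latest mark up to time $\tau\ge t$ is $\tau-j$, then $\tau+1$ is marked with probability at most $q'_j$. Here $q'_0=1-1/K$ by mixing, and $q'_j=Cv_j$ for $j\ge1$. For small $c_*$ we have $\sum_jq'_j\le1-1/(2K)$. The expected number $n_k$ of marks after time $t$ therefore satisfies
$$n_k\le\sum_{j\ge k}q'_j+\Big(1-\frac1{2K}\Big)n_k.$$
So $n_0\le C$, and $n_k\le C\bar v_k$ for $k\ge1$. Charging the difference in each $\bar\ell_\tau$ to the latest mark gives
$$\operatorname{var}_kR\le\sum_{j\ge k}\operatorname{var}_j\bar\ell+n_k\sum_{j\ge0}\operatorname{var}_j\bar\ell.$$
Hence $\operatorname{var}_0R\le C\eta$, and $\operatorname{var}_kR\le C\rho\bar v_k$ for $k\ge1$.

The derivatives of $p_t$ integrate to zero, so we may subtract a constant from $R_{t+1}$ when differentiating (8). This proves the derivative bounds. Formula (8) also gives $\operatorname{var}_kZ\le C\rho\bar v_k$ for $k\ge1$. Thus $\operatorname{mem}(Z)\le C\rho^2\le C\eta$. ∎

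**Lemma 4.** There are constants $1\le C_0\le C_1$ with the following property. Set $\rho_0=C_0\eta$ and $\rho=C_1\eta$. Take $z=z_0$ or, under Assumption 4, $z=c_*/\rho$. For small $\eta_0$, conditions (3) hold and $\Pi_m\mathcal T$ maps $\mathcal U$ into itself for all $m$.

*Proof.* Define
$$\zeta^i_t(x_t,w)=\sum_jM^{ij}_t(s_t)w^j-B^i_t\nabla_{a^i}D_t(s_t,\mu^{\mathcal E}_t+B_tw).$$
Since $M^{ii}_t=I$, the coordinates of $\mathcal Tu$ are
$$\tilde w^i_t=\mathbb E^u\Big[-\sum_{j\ne i}M^{ij}_t(S_t)w^j_t+\zeta^i_t(X_t,w_t)-B^i_tZ^i_t\;\Big|\;Y^i_{1:t}\Big].\tag{9}$$
By Assumption 3, the first term inside the expectation has norm at most $\lambda\rho_0$ and memory at most $\lambda\rho$. By Lemma 3, the third has norm and memory at most $C\eta$.

For the second term, $|\zeta^i_t(x_t,0)|\le Ce_t$. On the set $\max_j|w^j|\le\rho_0$, its Jacobian in $w$ has norm at most $C(e_t+\rho)$. This follows from Assumption 2 and the Lipschitz continuity of $H\mapsto H^{-1/2}$ on $\{H\succeq(2/K)I\}$. Hence $|\zeta^i_t|\le C(e_t+\eta)$.

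In (9) we may replace $\zeta^i_t$ by $\bar\zeta^i_t=\mathbb E^u[\zeta^i_t\mid x_{1:t-1},y^i_t]$. By (5), $|\bar\zeta^i_t|\le C\eta$. If two histories have the same last $k\ge2$ coordinates, the conditional densities of $X_t$ in this expression differ by at most $Cv_{k-1}$. Thus
$$\operatorname{var}_k\bar\zeta\le C\rho v_k+C\eta v_{k-1}\quad(k\ge2),$$
and so $\operatorname{mem}(\bar\zeta)\le C(\eta+\rho^2+\eta\rho z)\le C\eta$.

Lemma 2 now gives
$$|\tilde w^i_t|\le\lambda\rho_0+C\eta,\qquad\operatorname{mem}(\tilde w)\le\lambda\Lambda\rho+C(\rho_0+\eta).$$
Choose $C_0$ so that the first bound is at most $\rho_0$. Then choose $C_1\ge C_0$ so that the second is at most $\rho$. Finally, take $\eta_0$ so small that $C_1^2\eta_0\le1$ and $C_1\eta_0z_0\le c_*$. Truncation by $\Pi_m$ increases neither the supremum nor any $\operatorname{var}_k$. ∎

From now on the parameters are fixed in this way, and we decrease $\eta_0$ when needed. We have $g=\nabla_aD+Z$ and $G=B^{-1}(w-\tilde w)$. So, for $u\in\mathcal U$ and $k\ge1$,
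$$|g_t|\le C(e_t+\eta),\qquad|G_t|\le C\eta,\qquad v_k+\operatorname{var}_kg+\operatorname{var}_kG\le C\eta\theta_0^k.\tag{10}$$

### D. Comparison with arbitrary policies

Write $\langle f,f'\rangle_\mu=\sum_t\mathbb E^\mu[f_t\cdot f'_t]$, and let $\|\cdot\|_\mu$ be the associated norm. In this subsection $u\in\mathcal U$, the functions $g,G$ are those of $u$, and $\Delta=\mu-u$.

By the definition of $G$, we have $\langle g-G,\Delta\rangle_u=0$. Under $\mu$ this quantity need not vanish, because $\mu$ changes what the agents can infer. The next lemma is the key step. It bounds this gain from signaling without restricting the size or the memory of $\Delta$.

**Lemma 5.** For every policy $\mu$, we have $|\langle g-G,\Delta\rangle_\mu|\le C\eta\|\Delta\|_\mu^2$.

*Proof.* Fix an agent $i$ and put $\xi_t=(g^i_t-G^i_t)\cdot\Delta^i_t$. Then $\mathbb E^u[\xi_t\mid Y^i_{1:t}]=0$. Also $\mathbb E^\mu\xi_1=0$, since the law of $X_1$ is fixed.

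*Step 1: Averaging over the last transition.* For $1\le t<T$, define
$$f_t=\mathbb E^u[\xi_{t+1}\mid x_{1:t}],\qquad\beta_t=\int|\Delta^i_{t+1}(x_{1:t},x')|\,\nu_{t+1}(dx').$$
The function $\beta_t$ depends only on $y^i_{1:t}$, and $\mathbb E^\mu\beta_t^2\le K\,\mathbb E^\mu|\Delta_{t+1}|^2$. By (1) and (10), $\int|\xi_{t+1}|\,d\nu_{t+1}\le C\eta\beta_t$. Hence
$$|f_t|\le C\eta\beta_t,\qquad\big|\mathbb E^\mu[\xi_{t+1}\mid x_{1:t}]-f_t\big|\le C\eta\beta_t|\Delta_t|.$$
By Cauchy–Schwarz, it now suffices to bound $|\mathbb E^\mu F|$, where $F=\sum_tf_t$.

We record two properties of $f_t$. First, $\mathbb E^u[f_t\mid Y^i_{1:t}]=0$. Second, suppose $x,x'$ have the same $y^i_{1:t}$ and the same last $k\ge0$ coordinates. Then $G^i_{t+1}$ and $\Delta^i_{t+1}$ are the same in the integrals defining $f_t(x)$ and $f_t(x')$. So (10) gives
$$|f_t(x)-f_t(x')|\le C\eta\beta_t\theta_0^k.\tag{11}$$

*Step 2: A martingale.* Reveal the variables in the order
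$$Y^i_1,\dots,Y^i_T,\ X_1,\dots,X_T.$$
Let $F_l$ be the $\mathbb P^u$-conditional expectation of $F$ after $l$ steps. Then $F_0=0$ and $F_{2T}=F$. We bound the oscillation of $F_l$ in the newly revealed variable by a quantity $o_l$ determined by the earlier variables.

For $l\le T$, we have $F_l=\sum_{t<l}\mathbb E^u[f_t\mid Y^i_{1:l}]$. Change $y^i_l$ and use Lemma 1(ii). The two copies of $f_t$ agree unless $L\ge l-t$, which has probability at most $\Lambda\theta_0^{l-t}$. So we may take
$$o_l=C\eta\sum_{t<l}\theta_0^{l-t}\beta_t.$$

At step $T+l$, change $x_l$ while keeping $y^i_{1:T}$ and $x_{1:l-1}$ fixed. The terms with $t<l$ do not change. For $t\ge l$, Lemma 1(i) and (11) bound the change by
$$C\eta\beta_t\,\mathbb E\theta_0^{(t-l-L)_+}\le C\eta\beta_t\theta_0^{t-l}.$$
So we may take $o_{T+l}=C\eta\sum_{t\ge l}\theta_0^{t-l}\beta_t$. Young's convolution inequality gives
$$\sum_{l=1}^{2T}o_l^2\le C\eta^2\sum_t\beta_t^2.\tag{12}$$

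*Step 3: Entropy.* Let $\mathrm{TV}_l$ be the distance between the conditional laws of the $l$th revealed variable under $\mu$ and under $u$, given the earlier ones. Since $F_l$ is a $\mathbb P^u$-martingale,
$$|\mathbb E^\mu F|\le\sum_l\mathbb E^\mu[o_l\,\mathrm{TV}_l].$$
Pinsker's inequality and the chain rule for relative entropy give $\sum_l\mathbb E^\mu\mathrm{TV}_l^2\le\frac12\mathrm{KL}(\mathbb P^\mu\|\mathbb P^u)$, where the laws are those of $X_{1:T}$. Now use the chain rule in time order, and bound each term by the $\chi^2$-divergence:
$$\mathrm{KL}(\mathbb P^\mu\|\mathbb P^u)\le\sum_{t<T}\mathbb E^\mu\int\frac{\big(p_t(\cdot\mid S_t,\mu_t)-p_t(\cdot\mid S_t,u_t)\big)^2}{p_t(\cdot\mid S_t,u_t)}\,d\nu_{t+1}\le K^3\|\Delta\|_\mu^2.$$
Cauchy–Schwarz and (12) yield $|\mathbb E^\mu F|\le C\eta\|\Delta\|_\mu^2$. Summing over $i$ finishes the proof. ∎

**Lemma 6.** For every policy $\mu$,
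$$J(\mu)-J(u)\ge\langle G,\Delta\rangle_\mu+\frac1{4K}\|\Delta\|_\mu^2.\tag{13}$$
If $\mu\in\mathcal U$ and $\delta=B^{-1}\Delta$, then also
$$J(\mu)-J(u)\le\langle G,\Delta\rangle_\mu+\Big(1-\frac1{4K^2}\Big)\|\delta\|_\mu^2.\tag{14}$$

*Proof.* Telescoping gives the performance difference identity
$$J(\mu)-J(u)=\sum_t\mathbb E^\mu\big[Q^u_t(X_{1:t},\mu_t)-Q^u_t(X_{1:t},u_t)\big].$$
Put $\Xi_t=D_t(s_t,\mu_t)-D_t(s_t,u_t)-\nabla_aD_t(s_t,u_t)\cdot\Delta_t$. By Lemmas 3 and 5,
$$\Big|J(\mu)-J(u)-\langle G,\Delta\rangle_\mu-\sum_t\mathbb E^\mu\Xi_t\Big|\le C\eta\|\Delta\|_\mu^2.\tag{15}$$
Since $|\Delta_t|^2=\sum_i|\Delta^i_t|^2$ and $\Delta^i_t$ depends only on $Y^i_{1:t}$, (5) gives
$$\mathbb E^\mu[e_t|\Delta_t|^2]\le K^2\eta\,\mathbb E^\mu|\Delta_t|^2.\tag{16}$$

If $|\Delta_t|\le K^{-2}$, then by (4) the Hessian of $D_t$ between $u_t$ and $\mu_t$ is at least $(1/K-C(e_t+\eta))I$. If $|\Delta_t|>K^{-2}$, quadratic growth and (4) give $\Xi_t\ge|\Delta_t|^2/K-C(e_t+\eta)$. In both cases,
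$$\Xi_t\ge\Big(\frac1{2K}-C(e_t+\eta)\Big)|\Delta_t|^2.$$
With (15) and (16), this proves (13).

If $\mu\in\mathcal U$, then $B_t\nabla_a^2D_tB_t$ is within $C(e_t+\eta)$ of $M_t(s_t)$ along the same segment. Assumption 3 and symmetry give $|M_t|\le1+\lambda$. Hence
$$\Xi_t\le\Big(1-\frac1{2K^2}+C(e_t+\eta)\Big)|\delta_t|^2,$$
and (14) follows in the same way. ∎

By (13), a policy in $\mathcal U$ with $G=0$ is globally optimal. This parallels Radner's theorem [5] for static teams. To obtain a rate, we need one more estimate.

**Lemma 7.** If $\mu\in\mathcal U$, then $\big|\|G\|_\mu-\|G\|_u\big|\le C\eta\|\Delta\|_\mu$.

*Proof.* Fix $t$, and let $h_r=\mathbb E^u[|G_t|^2\mid x_{1:r}]$ for $r\le t$. By Lemma 1(i), (10) and Minkowski's inequality, the oscillation of $\sqrt{h_{r+1}}$ in $x_{r+1}$ is at most
$$C\eta\big(\mathbb E\theta_0^{2(t-r-1-L)_+}\big)^{1/2}\le C\eta\theta_0^{(t-r)/2}.$$
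Since $h_r$ is an average of $h_{r+1}$, the same bound holds for $|\sqrt{h_{r+1}}-\sqrt{h_r}|$. Also $\int\sqrt{h_{r+1}}\,d\nu_{r+1}\le K\sqrt{h_r}$. The increment $h_{r+1}-h_r$ has conditional mean zero under $u$, so
$$\big|\mathbb E^\mu[h_{r+1}-h_r\mid x_{1:r}]\big|\le K|\Delta_r|\int|h_{r+1}-h_r|\,d\nu_{r+1}\le C\eta\theta_0^{(t-r)/2}|\Delta_r|\sqrt{h_r}.$$
The one-step densities under $u$ and $\mu$ have ratio at most $1+C\eta$. Hence $\mathbb E^\mu h_r\le(1+C\eta)^{t-r}\mathbb E^\mu|G_t|^2$. Summing over $r<t$ gives
$$\big|\mathbb E^\mu|G_t|^2-\mathbb E^u|G_t|^2\big|\le C\eta\sum_{r<t}\big(\theta_0(1+C\eta)\big)^{(t-r)/2}\big(\mathbb E^\mu|\Delta_r|^2\;\mathbb E^\mu|G_t|^2\big)^{1/2}.$$
For small $\eta_0$, we have $\theta_0(1+C\eta)\le(1+\theta_0)/2$. Summing over $t$ and using Young's inequality, we get
$$\big|\|G\|_\mu^2-\|G\|_u^2\big|\le C\eta\|\Delta\|_\mu\|G\|_\mu,$$
which implies the claim. ∎

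### E. Proof of Theorems 1 and 2

Take $z=z_0$ for Theorem 1 and $z=c_*/(C_1\eta)$ for Theorem 2. In both cases $\theta=1/z$. By Lemma 4, all iterates lie in $\mathcal U$.

*Descent.* Let $u\in\mathcal U$ and $u'=\Pi_m\mathcal Tu$. Then
$$\delta:=B^{-1}(u'-u)=-BG+\tau,$$
where the truncation error satisfies $|\tau^i_t|\le\operatorname{var}_m\tilde w\le\rho\theta^{m-1}$. Put $E_m=T\eta^2\theta^{2(m-1)}$, with $E_\infty=0$. By (14),
$$J(u')-J(u)\le-\frac1{4K^2}\|\delta\|_{u'}^2+\langle\tau,\delta\rangle_{u'}\le-c\|\delta\|_{u'}^2+CE_m.$$
Lemma 7 gives $\|G\|_u^2\le C\|\delta\|_{u'}^2+CE_m$. Therefore
$$J(u')\le J(u)-c\|G\|_u^2+CE_m.\tag{17}$$

*Parts (a) and (b).* Let $u^n=\mu^{\infty,n}$, with gradient $G^n$. By (17), $J(u^n)$ decreases and $\|G^n\|_{u^n}\to0$. For fixed $T$, all the norms $\|\cdot\|_\mu$ are uniformly equivalent, because every $\mathbb P^\mu$ has density between $K^{-T}$ and $K^T$ relative to $\bigotimes_t\nu_t$.

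By (13), $J(u^n)-J(\mu)\le K\|G^n\|_\mu^2$ for every $\mu$. Hence $J(u^n)\to J^*$. Applying (13) to two iterates shows that $(u^n)$ is Cauchy in $L^2$. Choose a subsequence that converges almost surely. Define $\mu^{*,i}_t$ as its limit where the limit exists, and as $\mu^{\mathcal E,i}_t$ elsewhere.

Bounded convergence gives $J(\mu^*)=J^*$. Passing to the limit in (13) proves (a). Passing to the limit in the bounds defining $\mathcal U$ proves (b).

*Part (c).* For $u,\mu\in\mathcal U$, (13) and Lemma 7 give
$$J(u)-J(\mu)\le\|G\|_u\|\Delta\|_\mu-\frac1{8K}\|\Delta\|_\mu^2\le2K\|G\|_u^2.$$
Taking $\mu=u^n$ and letting $n\to\infty$ shows that $J(u)-J^*\le2K\|G\|_u^2$. Substituting in (17), we obtain
$$J(u')-J^*\le\gamma\,(J(u)-J^*)+CE_m,$$
with $\gamma<1$ depending only on $K,N$. By (10), the initial gap is at most $2K\|G\|_{\mu^{\mathcal E}}^2\le CT\eta^2$. Iterating proves (c). ∎

### F. Proof of Corollary 1

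Under a policy with window $m$, the last $m$ values of $X_t$ form a Markov chain with at most $|\mathcal X|^m$ states. A backward recursion on this chain computes $J(u)$ and every $g_t$.

To compute $\Pi_m\mathcal Tu$, we need $G^i_t$ only at histories that follow the reference sequence up to time $t-m$. For each agent, run the forward filter of the chain once along the reference sequence. From each time, continue it for $m$ steps along every possible window. One iteration thus takes $T|\mathcal X|^{O(m)}$ operations.

By Theorem 1(c), it suffices to take $m,n=O(\log(1/\varepsilon))$. Under Assumption 4, decrease $\eta_0$ so that $\theta\le\sqrt\eta$. Then $m=O(1+\log(1/\varepsilon)/\log(1/\eta))$ suffices. ∎

## V. Conclusion

For mixing systems with a nondegenerate fully observed solution, accurate sensors make the decentralized problem solvable. Certainty equivalence is the first step of an iteration that converges to the unique team optimum, at a rate independent of the horizon. The reason is that the gain from signaling is at most of order $\eta$ times the squared change in the actions, while the change itself costs a fixed multiple of that square.

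The results have limits. The threshold $\eta_0$ is small and has not been optimized. The assumptions exclude active action constraints and transition densities without two-sided bounds. The algorithm is quasi-polynomial, and we have not shown that every person-by-person optimal policy outside $\mathcal U$ is globally optimal.
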